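\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\bi}{{\boldsymbol{i}}}
\newcommand{\bj}{{\boldsymbol{j}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bk}{{\boldsymbol{\kappa}}}
\newcommand{\bth}{{\boldsymbol{\theta}}}
\newcommand{\eps}{\boldsymbol{\varepsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\mix}{\mathrm{mix}}

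\begin{document}
\begin{center}
{\Large\bf Correlation scale and interaction order in kernel ridge regression with product Mat\'ern kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{6mm}\noindent{\bf Abstract}\quad
The scale parameter $\theta$ of a product kernel is usually read as the speed at which the signal varies. We show that, on random designs of size $N$ in dimension $d\geqslant2$, its asymptotic role is governed by the interaction order $k$ of the signal. For the product exponential kernel and $1<k<d$ the results are as follows. Kernel ridge regression can be made consistent at the training points if and only if $N^{-2/(k-1)}\ll\theta_N\ll N^{1/d}$, so the criterion known for grids fails. It attains the minimax rate for interactions of order $k$ if and only if $\theta_N\asymp(\log N)^{-2}$, so every fixed scale is suboptimal. Maximum likelihood finds such a scale and attains this rate without knowing $k$. Moreover, $\hat\theta_N(\log N)^2$ converges to an explicit constant that depends only on $k$ and $d$. When each input has its own scale, the fitted scales sort the inputs by their membership in the interactions of highest order, whatever the sizes of their effects. All results except the last are proved for every product Mat\'ern kernel of half-integer smoothness.

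\vspace{2mm}\noindent{{\bf KEY WORDS:} Automatic relevance determination; Flat limit; Functional ANOVA; Gaussian process regression; Marginal likelihood.}

\section{Introduction}\label{sec:intro}

Suppose that a function $f$ on $[0,1]^d$, with $d\geqslant2$ fixed, is observed through
\begin{equation}\label{model}
 y_i=f(\x_i)+\varepsilon_i,\qquad i=1,\ldots,N.
\end{equation}
Kernel ridge regression, or equivalently the posterior mean under a Gaussian process prior, estimates $f$ by means of a correlation kernel \cite{wahba}. In computer experiments the kernel is usually a product of one-dimensional correlations. Its scale parameters, the reciprocals of the correlation ranges, are fitted by maximum likelihood and are often used to rank the inputs \cite{welch}. One would like to know which scales give good estimates, and which scales the likelihood selects.

Mu, Xiong, and Shen (2026) considered the product exponential kernel on a full grid, and proved that some penalty makes the training-point risk vanish exactly when the local sample size $N/\theta_N^d$ diverges \cite{mu}. They left open the extension to Mat\'ern kernels and other designs, the behavior of data-driven rules, and the optimal rates. Sanz-Alonso (2026) determined the oracle risk of isotropic Mat\'ern kernels on the torus \cite{sanz}. Barthelm\'e et al.\ (2023) showed that radial kernels lead to polynomial or spline regression in the flat limit $\theta\to0$ \cite{barthelme}. These results suggest that a long range is harmless once the penalty is tuned.

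Estimated scales are best understood when the data come from the Gaussian process itself. In that setting Ying (1993) proved consistency of maximum likelihood for the product exponential kernel on grids \cite{ying}, and Qaqish, Banerjee, and Li (2026) treated the Gaussian kernel with noise \cite{qaqish}. For a fixed signal there is no true scale. Teckentrup (2020) obtained error bounds under the assumption that the estimates stay in a compact set \cite{teckentrup}. Pramanick and Karvonen (2026) gave lower bounds on the fitted range of the univariate Gaussian kernel with noise-free data \cite{pramanick}. We know of no earlier result that identifies the limit of the fitted scale of a product Mat\'ern kernel for a fixed signal.

There are three difficulties. First, all scales give equivalent norms, so an analysis up to constants cannot locate the maximum of the likelihood. The leading constant of a log-determinant is needed. Second, the maximum lies in a region where the kernel degenerates and interactions of all orders contribute comparably to that determinant. Third, a kernel of very short range imitates the noise, so the search cannot be localized in advance.

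Our starting point is that a product kernel with a small scale gives an interaction of order $l$ a weight proportional to a power of $\theta^l$. Lowering the scale saves degrees of freedom on high orders and spends them on low orders. This has three consequences. On random designs there is a second consistency threshold, at long range. Between the two thresholds there is an optimal scale, which tends to zero like a power of $1/\log N$. Finally, maximum likelihood selects a scale of exactly this order, with a constant that reveals the interaction order of the signal and depends on the signal in no other way.

Section \ref{sec:setting} introduces the kernels and the interaction order. Section \ref{sec:risk} treats deterministic scales, and Section \ref{sec:ml} treats fitted scales. Section \ref{sec:examples} works out examples, and Section \ref{sec:discussion} discusses the limits of the results. The Appendix contains all proofs.

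\section{Product Mat\'ern kernels and interaction order}\label{sec:setting}

\begin{assumption}\label{ass:kernel}
Let $m\geqslant1$ be an integer, $\nu=m-1/2$, and $\gamma=2\sqrt\pi\,\Gamma(m)/\Gamma(\nu)$. For $\bth\in(0,\infty)^d$ the kernel is
\[
 K_\bth(\x,\tilde\x)=\prod_{r=1}^d\Psi\{\theta_r(x_r-\tilde x_r)\},\qquad
 \Psi(x)=\frac{\gamma}{2\pi}\int_{\mathbb R}\frac{e^{i\omega x}}{(1+\omega^2)^m}\,d\omega .
\]
\end{assumption}

The case $m=1$ is the exponential correlation $\Psi(x)=e^{-|x|}$. The cases $m=2,3$ are the Mat\'ern correlations of smoothness $3/2$ and $5/2$. We speak of a \emph{common scale} $\theta$ when all $\theta_r$ equal $\theta$, and of \emph{separate scales} when they are unrestricted.

Write $\|\cdot\|_\bth$ for the reproducing kernel Hilbert space (RKHS) norm of $K_\bth$ on $[0,1]^d$, $\|\cdot\|_2$ for the $L_2$ norm, and $\|g\|_N^2=N^{-1}\sum_ig(\x_i)^2$. For $\rho>0$, the estimator $\hat f_{\bth,\rho}$ minimizes $\sum_i\{y_i-g(\x_i)\}^2+\rho\|g\|_\bth^2$. Let $\y$, $\f$ and $\eps$ be the vectors in \eqref{model}, and let $\R=\R_\bth$ be the kernel matrix. The fitted values are $\Sm\y$, where $\Sm=\Sm_{\bth,\rho}=\R(\R+\rho\I)^{-1}$.

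Let $\phi_0,\phi_1,\ldots$ be the orthonormal basis of $L_2[0,1]$ that diagonalizes the form $\|g^{(m)}\|_2^2$, in order of increasing eigenvalues. This is the continuous version of the Demmler--Reinsch basis \cite{demmler}. For $j<m$ we take $\phi_j$ to be the Legendre polynomial of degree $j$. When $m=1$, $\phi_j(x)=\sqrt2\cos(\pi jx)$ for $j\geqslant1$. For a multi-index $\bj$, let $\phi_\bj$ be the tensor product, $f_\bj$ the corresponding coefficient of $f$, and $\langle\bj\rangle=\prod_r(1+j_r)$. At every scale the RKHS is the mixed Sobolev space $H^m_\mix$, which we norm by $\|f\|_\mix^2=\sum_\bj\langle\bj\rangle^{2m}f_\bj^2$.

\begin{definition}
Let $\bk(\bj)\in[0,1]^d$ have entries $\min\{j_r/\nu,1\}$, and let $|\bk(\bj)|$ be their sum. The \emph{interaction order} of a nonzero $f\in L_2$ is
\[
 k(f)=\max\{|\bk(\bj)|:f_\bj\neq0\}.
\]
\end{definition}

For $m=1$, this is the largest number of inputs in a nonzero component of the ANOVA decomposition of $f$. For $m>1$, an input that enters a component through a polynomial of degree $j<m$ counts as the fraction $j/\nu$ of an input.

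For $k\in\{1,\ldots,d\}$, let $\mathcal F_k$ consist of the functions with $\|f\|_\mix\leqslant1$ that are sums of functions of at most $k$ inputs. They satisfy $k(f)\leqslant k$. Lin (2000) showed that the minimax rate of squared error in this model is \cite{lin}
\begin{equation}\label{rate}
 \delta_{N,k}=\left\{\frac{(\log N)^{k-1}}{N}\right\}^{q},\qquad q=\frac{2m}{2m+1}.
\end{equation}

\section{Training-point risk with deterministic scales}\label{sec:risk}

In this section the scale is common to all inputs.

\begin{assumption}\label{ass:design}
The design points are independent, with a common density on $[0,1]^d$ that is bounded away from zero and infinity. Given the design, $\eps$ has mean zero and covariance $\sigma^2\I$ with $\sigma^2>0$.
\end{assumption}

Averaged over the design and the noise, the training-point risk is
\[
 \Risk_N(\theta,\rho;f)=\E\|\hat f_{\theta,\rho}-f\|_N^2
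 =\underbrace{\frac1N\E\|(\I-\Sm)\f\|^2}_{=:B_N}+\underbrace{\frac{\sigma^2}N\E\tr(\Sm^2)}_{=:V_N}.
\]
For a signal of order $k\geqslant1$, the quantity that replaces the local sample size of \cite{mu} is
\begin{equation}\label{M}
 M_N=N\min\{\theta_N^{-d},\ \theta_N^{(k-1)\nu/m}\}.
\end{equation}

\begin{theorem}\label{th:consistency}
Under Assumptions \ref{ass:kernel} and \ref{ass:design}, let $f\in L_2$ be nonzero, let $k=\max\{k(f),1\}$, and let $\{\theta_N\}$ be any positive sequence. There are deterministic penalties $\rho_N>0$ with $\Risk_N(\theta_N,\rho_N;f)\to0$ if and only if $M_N\to\infty$. In more detail:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item If $M_N\to\infty$, the risk tends to zero for $\rho_N=N\min\{\theta_N^{-d},\theta_N^{2\nu k}\}M_N^{-q}$.
\item If $\liminf M_N<\infty$, then $\limsup\Risk_N(\theta_N,\rho_N;f)>0$ for all $\{\rho_N\}$.
\item If $\liminf M_N<\infty$ and $\theta_N\leqslant1$, then also $\limsup\E\|\hat f_{\theta_N,\rho_N}-f\|_2^2>0$ for all $\{\rho_N\}$.
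\end{enumerate}
\end{theorem}

Thus the criterion of \cite{mu} does not extend to random designs, even for the exponential kernel. On a grid, the functions of fewer than $d$ inputs span only $o(N)$ dimensions. On a random design, additive functions can interpolate any data. Beyond the long-range threshold, a penalty that is small enough to admit the interactions of $f$ lets the additive part fit the noise.

The next theorem describes the risk between the two thresholds. Let
\[
 \Risk_N^*(\theta)=\inf_{\rho>0}\sup_{f\in\mathcal F_k}\Risk_N(\theta,\rho;f),\qquad
 \vartheta_N=(\log N)^{-m/\nu}.
\]

\begin{theorem}\label{th:rate}
Under Assumptions \ref{ass:kernel} and \ref{ass:design}, let $k\in\{1,\ldots,d\}$.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Uniformly over $0<\theta_N\leqslant1$ and large $N$,
\[
 \Risk_N^*(\theta_N)\asymp\min\left\{1,\ \left[\frac{\{1+\theta_N^{\nu/m}\log(e+M_N)\}^{d-1}}{M_N}\right]^{q}\right\}.
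\]
\item A positive sequence satisfies $\Risk_N^*(\theta_N)=O(\delta_{N,k})$ if and only if
\[
 \begin{cases}
 \theta_N\lesssim\vartheta_N,&k=1,\\
 \theta_N\asymp\vartheta_N,&1<k<d,\\
 \vartheta_N\lesssim\theta_N\lesssim1,&k=d.
 \end{cases}
\]
\end{enumerate}
\end{theorem}

The single scale $\vartheta_N$ is therefore optimal for all interaction orders. When $k<d$ the range has to grow with the sample size, and a fixed scale loses the factor $(\log N)^{q(d-k)}$.

This differs from the isotropic case, where Sanz-Alonso (2026) found that all ranges beyond that of the target give the same oracle rate \cite{sanz}. The idea that small product weights suppress high-order interactions goes back to the weighted spaces of Sloan and Wo\'zniakowski (1998) \cite{sloan}. Addy, Latz, and Teckentrup (2025) used prescribed long ranges of a product Mat\'ern kernel in a similar role, for interpolation on sparse grids \cite{addy}.

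\section{Maximum likelihood scales}\label{sec:ml}

\begin{assumption}\label{ass:ml}
The design is either an independent uniform sample or a Latin hypercube sample on $[0,1]^d$. The noise is independent of the design, and $\eps\sim\mathcal N(\boldsymbol0,\sigma^2\I)$ with $\sigma^2>0$ unknown.
\end{assumption}

Let $(\hat s^2,\hat\rho,\hat\bth)$ be any maximizer of the likelihood of the working model
\[
 \y\sim\mathcal N(\boldsymbol0,\Sig),\qquad \Sig=s^2(\I+\R_\bth/\rho),
\]
with a common scale or with separate scales, and put $\hat f=\hat f_{\hat\bth,\hat\rho}$. Thus the noise variance, the process variance and the scales are all fitted. Each of $s^2$, $\rho$ and $\theta_r$ ranges over $[e^{-N},e^N]$. This ensures that a maximizer exists, and it includes scales far beyond both thresholds of Theorem \ref{th:consistency}.

\begin{theorem}\label{th:adapt}
Under Assumptions \ref{ass:kernel} and \ref{ass:ml}, let the scales be common or separate. For every $k\in\{1,\ldots,d\}$ and $\eta\in(0,1)$ there is a constant $C$ such that
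\[
 \sup_{f\in\mathcal F_k,\ \|f\|_2\geqslant\eta}
 \Pr\left(\|\hat f-f\|_N^2+\|\hat f-f\|_2^2>C\delta_{N,k}\right)\longrightarrow0 .
\]
\end{theorem}

The restriction $\|f\|_2\geqslant\eta$ serves to tell a short-range kernel from noise. For $\eta\leqslant1/4$ it does not weaken the lower bounds of Theorem \ref{th:rate}, because $B_N$ is a quadratic form in $f$ and $f$ can be replaced by $1/2\pm f/4$.

We now come to the main result, which identifies the fitted scale. Define
\[
 P_d(t)=\sum_{l=1}^d\binom dl\frac{t^l}{(l-1)!}.
\]
As $t$ runs over $(0,\infty)$, the function $tP_d'(t)/P_d(t)$ increases strictly from $1$ to $d$. For $1<k<d$, let $t_{k,d}$ be the point where it equals $k$.

\begin{theorem}\label{th:limit}
Under Assumptions \ref{ass:kernel} and \ref{ass:ml}, let $f\in H^m_\mix$ be fixed with $k=k(f)\geqslant1$, and let the scale be common. Then, in probability, $\hat\theta\to0$ and
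\[
 \hat\theta\,(\log N)^{m/\nu}\longrightarrow
 \begin{cases}
 0,&k=1,\\[2pt]
 \left[\gamma^{-1}\{(2m+1)\pi t_{k,d}\}^{2m}\right]^{1/(2\nu)},&1<k<d,\\[2pt]
 \infty,&k=d.
 \end{cases}
\]
\end{theorem}

The limit does not involve the noise level, the amplitude of $f$, or the speed at which $f$ oscillates. If $\hat t=(\gamma\hat\theta^{2\nu})^{1/(2m)}\log N/\{(2m+1)\pi\}$, then $\hat tP_d'(\hat t)/P_d(\hat t)$ is a consistent estimator of $k(f)$. The theorem also shows that, in this model, the fitted scale leaves every compact subset of $(0,\infty)$.

For separate scales we take the exponential kernel. Call $u\subset\{1,\ldots,d\}$ a \emph{leading interaction} of $f$ if $|u|=k(f)$ and the ANOVA component of $f$ in the inputs $u$ is nonzero.

\begin{theorem}\label{th:ard}
Under Assumptions \ref{ass:kernel} and \ref{ass:ml} with $m=1$, let $f\in H^1_\mix$ be fixed with $k(f)\geqslant2$, and let the scales be separate. Then, in probability,
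\[
 \hat\theta_r(\log N)^2\longrightarrow
 \begin{cases}
 0,&\text{if $r$ belongs to no leading interaction},\\
 c_r,&\text{if $r$ belongs to some but not all of them},\\
 \infty,&\text{if $r$ belongs to all of them},
 \end{cases}
\]
where the constants $c_r\in(0,\infty)$ depend only on the leading components of $f$.
\end{theorem}

Automatic relevance determination treats a large $\hat\theta_r$ as the sign of an influential input. Paananen et al.\ (2019) reported that it favors inputs with nonlinear effects \cite{paananen}. Theorem \ref{th:ard} gives another distortion. An input outside the leading interactions is eventually ranked below every input inside them, however large its effect.

For Gaussian priors with a fixed shape, Szab\'o, van der Vaart, and van Zanten (2013) determined the order of the fitted amplitude \cite{szabo}. Rousseau and Szab\'o (2017) gave general conditions under which marginal likelihood selects a hyperparameter with a nearly best contraction rate \cite{rousseau}. Theorems \ref{th:limit} and \ref{th:ard} distinguish between scales that all give the same rate.

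\section{Examples}\label{sec:examples}

Take the exponential kernel, $d=3$, and $f(\x)=1000x_1+x_2x_3$, so that $k(f)=2$. With a common scale, consistency is possible exactly when $N^{-2}\ll\theta_N\ll N^{1/3}$. Since $P_3(t)=3t+3t^2+t^3/2$, we have $t_{2,3}=\sqrt6$ and
\[
 \hat\theta(\log N)^2\longrightarrow27\pi^2 .
\]
The same limit holds for $\sin(100x_1x_2)$ and for every other signal of order two in $H^1_\mix$. With separate scales, $\hat\theta_1/\hat\theta_2\to0$ for $f$, although $x_1$ accounts for almost all of its variance.

Next take the Mat\'ern kernel with $\nu=3/2$, $d=2$, and $f(\x)=x_1x_2$. Here $k(f)=4/3$, $\gamma=4$ and $t_{4/3,2}=1$. Consistency is possible exactly when $N^{-4}\ll\theta_N\ll N^{1/2}$, and $\hat\theta(\log N)^{4/3}\to\{(5\pi)^4/4\}^{1/3}$. For $\nu=5/2$ the same signal has order $4/5$, and there is no long-range threshold.

\section{Discussion}\label{sec:discussion}

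For product Mat\'ern kernels on random designs, the interaction order of the signal determines the scales that allow consistency, the scales that give the minimax rate, and the common scale chosen by maximum likelihood.

The results have several limits. First, the proofs of Theorems \ref{th:limit} and \ref{th:ard} discard terms that are smaller only by powers of $\log N$. We report no simulations and make no claim about accuracy at moderate sample sizes. Second, the formula in Theorem \ref{th:rate}(i) covers $\theta_N\leqslant1$. For larger scales we prove only the bounds needed for part (ii). Third, Theorem \ref{th:ard} is proved only for the exponential kernel. The limit of the fitted scale remains open for noise-free data, for signals outside the RKHS, and for cross-validation.

\section*{Appendix: Proofs}

Throughout, $\lambda=\rho/N$ and $N$ is large. Constants may depend on $d$, $m$, $\sigma^2$, the design density and, when it is fixed, $f$. They never depend on $N$, $\bth$ or $\rho$. We identify a set $u\subset\{1,\ldots,d\}$ with its indicator vector and write $\ba^{\bk}=\prod_ra_r^{\kappa_r}$. Put
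\[
 a_r=\min\{\theta_r,1\}^{\nu/m},\qquad a_*=\max_ra_r,\qquad b_r=\max\{\theta_r,1\},\qquad b=\prod_rb_r,
\]
\[
 \mu_\bj=\frac1b\left\{\frac{\ba^{\bk(\bj)}}{\prod_r(1+\lfloor j_r/b_r\rfloor)}\right\}^{2m},
\]
\[
 n(\lambda)=\#\{\bj:\mu_\bj\geqslant\lambda\},\qquad D(\lambda)=\sum_\bj\min\{1,\mu_\bj/\lambda\}.
\]
The weights $\mu_\bj$ are nonincreasing in each $j_r$. A set of multi-indices is a \emph{lower set} if it is closed under decreasing a coordinate. We often use the ridge identity
\begin{equation}\label{ridge}
 N^{-1}\f'(\I-\Sm)\f=\min_g\{\|f-g\|_N^2+\lambda\|g\|_\bth^2\}.
\end{equation}

\subsection*{Proofs in Section \ref{sec:risk}}

In one dimension, $\|g^{(m)}\|_2^2=\sum_j\omega_j^{2m}g_j^2$, where $\omega_j=0$ exactly when $j<m$. The periodic functions have codimension $m$ in $H^m[0,1]$, so the min--max principle gives $\omega_j=\pi j+O(1)$. Applying the Gagliardo--Nirenberg inequality $\|g\|_\infty^2\lesssim\|g\|_2^2+\|g\|_2^{2-1/m}\|g^{(m)}\|_2^{1/m}$ to the span of $\phi_0,\ldots,\phi_J$ gives $\sum_{j\leqslant J}\phi_j(x)^2\lesssim1+J$. Summation by parts, one coordinate at a time, then shows that
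\begin{equation}\label{sup}
 \sup_{\x}\sum_\bj w_\bj\phi_\bj(\x)^2\lesssim\sum_\bj w_\bj
\end{equation}
whenever $w_\bj\geqslant0$ is nonincreasing in each $j_r$.

The first lemma diagonalizes the kernels of all scales in one basis, up to constants.

\begin{lemma}\label{lem:norm}
Uniformly in $\bth$, $\|g\|_\bth^2\asymp\sum_\bj g_\bj^2/\mu_\bj$. Equivalently, $K_\bth$ lies between two constant multiples of $\sum_\bj\mu_\bj\phi_\bj\otimes\phi_\bj$ in the positive-semidefinite order.

In one dimension, let $\boldsymbol\beta=(\theta^{-i}g^{(i)}(0))_{0\leqslant i<m}$. There is a fixed positive-definite matrix $\mathbf C$ such that, uniformly in $g$,
\begin{align}
 \|g\|_\theta^2&=\{1+o(1)\}\left\{\boldsymbol\beta'\mathbf C^{-1}\boldsymbol\beta+\frac{\|g^{(m)}\|_2^2}{\gamma\theta^{2\nu}}\right\}&&\text{as }\theta\to0,\label{flat}\\
 \|g\|_\theta^2&\geqslant\frac{\|g^{(m)}\|_2^2+\theta^{2m}\|g\|_2^2}{\gamma\theta^{2\nu}}&&\text{for all }\theta>0.\label{lowernorm}
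\end{align}
\end{lemma}

\begin{proof}
Inequalities between nonnegative quadratic forms are preserved by tensor products, so it suffices to work in one dimension. The spectral density is $\gamma\theta^{2\nu}(\theta^2+\omega^2)^{-m}$, and $\|g\|_\theta$ is the least RKHS norm of an extension of $g$ to $\mathbb R$. This gives \eqref{lowernorm}. Fix $\theta_0>0$. For $\theta\geqslant\theta_0$, rescaling to $[0,\theta]$ and using the Sobolev extension theorem gives $\|g\|_\theta^2\asymp\theta\|g\|_2^2+\theta^{1-2m}\|g^{(m)}\|_2^2$. This is the asserted equivalence in that range.

The stationary Gaussian process with this spectral density solves $(\partial+\theta)^mY=\gamma^{1/2}\theta^\nu\dot W$. Its first $m$ derivatives at $0$, of orders $0,\ldots,m-1$, are independent of the white noise $\dot W$ on $[0,1]$. If $\mathbf C$ is their covariance matrix for $\theta=1$, then
\begin{equation}\label{markov}
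 \|g\|_\theta^2=\boldsymbol\beta'\mathbf C^{-1}\boldsymbol\beta+\gamma^{-1}\theta^{-2\nu}\|(\partial+\theta)^mg\|_2^2 .
\end{equation}
Let $X^2$ be the second factor on the right of \eqref{flat}. For $\theta\leqslant1$ and $i<m$, Taylor's formula gives $\|g^{(i)}\|_2\lesssim\theta^iX$. Hence $\theta^{-\nu}\|(\partial+\theta)^mg-g^{(m)}\|_2\lesssim\theta^{1/2}X$, which proves \eqref{flat}. Finally, for $0\leqslant i\leqslant m$,
\[
 \sum_{i\leqslant l<m}g^{(l)}(0)^2+\|g^{(m)}\|_2^2\asymp\sum_{j\geqslant i}(1+j)^{2m}g_j^2,
\]
because both sides are equivalent to the squared $H^m$ distance from $g$ to the polynomials of degree less than $i$. Multiplying by $\theta^{-2\min\{i,\nu\}}$ and summing over $i$ gives $X^2\asymp\sum_jg_j^2/\mu_j$. This covers small $\theta$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $\lambda\leqslant1/b$, $z=(b\lambda)^{-1/(2m)}$ and $\ell=\log(e+za_*)$. Then
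\begin{gather}
 n(\lambda)\asymp D(\lambda)\asymp b\Big\{1+z\sum_{u\neq\emptyset}\ba^u\ell^{|u|-1}\Big\},\label{count}\\
 D(x\lambda)\lesssim
 \begin{cases}x^{-2/3}D(\lambda),&0<x\leqslant1,\\ b+x^{-1/(2m)}D(\lambda),&x\geqslant1,\end{cases}\label{scaling}\\
 \|g\|_\mix^2\lesssim\|g\|_2^2+D(\lambda)^{2m}\lambda\|g\|_\bth^2 .\label{embed}
\end{gather}
\end{lemma}

\begin{proof}
Each value of $\lfloor j_r/b_r\rfloor$ is taken between $b_r/2$ and $2b_r$ times, so for \eqref{count} we may assume $b=1$. Group the indices by $u=\{r:j_r\geqslant m\}$. This gives $n(\lambda)\asymp1+\sum_{u\neq\emptyset}\mathcal Q_{|u|}(z\ba^u)$, where $\mathcal Q_l(Y)$ counts the $l$-tuples of integers greater than $m$ whose product is at most $Y$. The classical divisor estimate
\begin{equation}\label{divisor}
 \mathcal Q_l(Y)\sim Y(\log Y)^{l-1}/(l-1)!\qquad(Y\to\infty)
\end{equation}
holds with any fixed lower limit in place of $m$. It gives
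\[
 \mathcal Q_l(Y)\lesssim Y\log^{l-1}(e+Y)\lesssim1+\mathcal Q_l(Y)\qquad(Y>0),
\]
and the upper bound for $n(\lambda)$ follows. For the lower bound, the largest term of the sum in \eqref{count} belongs to the set $u$ consisting of an index that attains $a_*$ and all $r$ with $a_r\ell\geqslant1$. For this set $z\ba^u\geqslant za_*\ell^{1-d}$, so $\log(e+z\ba^u)\gtrsim\ell$.

Replacing $\lambda$ by $x\lambda$ with $x\leqslant1$ multiplies the right side of \eqref{count} by at most $x^{-1/(2m)}\{1+\log(1/x)\}^{d-1}\lesssim x^{-2/3}$. Since $D(\lambda)=\int_0^1n(x\lambda)\,dx$, we obtain \eqref{count} and \eqref{scaling}. When $x\lambda>1/b$, use $D(x\lambda)\leqslant D(1/b)\lesssim b$.

For general $b$, the definition of $\mu_\bj$ gives $\langle\bj\rangle\leqslant2^db\,z\,\ba^{\bk(\bj)}(\lambda/\mu_\bj)^{1/(2m)}$. If some $j_r\geqslant m$, then $bz\ba^{\bk(\bj)}\leqslant bza_*\lesssim D(\lambda)$. Otherwise $\langle\bj\rangle\leqslant m^d$. With Lemma \ref{lem:norm}, this proves \eqref{embed}.
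\end{proof}

\begin{lemma}\label{lem:variance}
For every design, $\tr\Sm\lesssim D(\lambda)$. Under Assumption \ref{ass:design}, $V_N\asymp\min\{1,D(\lambda)/N\}$ for $\lambda\leqslant1/b$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:norm}, $\R\preceq\R_1+\R_2$, where $\R_1$ collects the indices with $\mu_\bj\geqslant\lambda$ and $\R_2$ the others. The rank of $\R_1$ is at most $n(\lambda)$. Applying \eqref{sup} with $w_\bj=\min\{1,\mu_\bj/\lambda\}$ gives $\tr\R_2/\rho\lesssim D(\lambda)$. Hence $\tr\Sm\leqslant n(\lambda)+\tr\R_2/\rho\lesssim D(\lambda)$. This also gives the upper bound for $V_N$.

For the lower bound, choose a lower set $\mathcal J\subset\{\bj:\mu_\bj\geqslant\lambda\}$ of size $\min\{n(\lambda),\lfloor cN\rfloor\}$. Let $\boldsymbol\Phi=(\phi_\bj(\x_i))_{i\leqslant N,\bj\in\mathcal J}$ and $\mathbf G=\boldsymbol\Phi'\boldsymbol\Phi/N$. Then $\E\mathbf G\succeq c_0\I$ for some $c_0>0$, and \eqref{sup} gives $\E\|\mathbf G-\E\mathbf G\|_F^2\lesssim|\mathcal J|^2/N$. At most $4c_0^{-2}\|\mathbf G-\E\mathbf G\|_F^2$ eigenvalues of $\mathbf G$ are below $c_0/2$. For small $c$, the expected number of the other eigenvalues is at least $|\mathcal J|/2$. By Lemma \ref{lem:norm},
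\begin{equation}\label{Rlower}
 \R\succeq c_1\lambda\boldsymbol\Phi\boldsymbol\Phi',
\end{equation}
so each of them yields an eigenvalue of $\Sm$ that is bounded away from zero.
\end{proof}

We detect interactions by finite differences. For $\bi\in\{0,\ldots,m\}^d$ and steps $h_r>0$, let $\Delta$ be the forward difference of order $i_r$ and step $h_r$ in each coordinate $r$. The function $\Delta g$ is defined on $\Omega=\prod_r[0,1-i_rh_r]$, and $\|\Delta g\|_{L_2(\Omega)}\leqslant\prod_rh_r^{i_r}\|\partial^\bi g\|_2$. Since $\partial^\bi\phi_\bj=0$ unless $\bj\geqslant\bi$, Lemma \ref{lem:norm} gives, for a common scale,
\begin{equation}\label{deriv}
\begin{aligned}
 &\|\partial^\bi g\|_2^2\lesssim\theta^{2\nu|\bk(\bi)|}\|g\|_\theta^2&&(\theta\leqslant1),\\
 &\|g\|_2^2\lesssim\theta^{-d}\|g\|_\theta^2,\qquad\|\partial_1^mg\|_2^2\lesssim\theta^{2m-d}\|g\|_\theta^2&&(\theta\geqslant1).
\end{aligned}
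\end{equation}

\begin{lemma}\label{lem:bias}
Under Assumption \ref{ass:design}, suppose that $\|f\|_2\leqslant1$, that $|\Delta f|\geqslant\eta$ on a subset of $\Omega$ of volume at least $\eta>0$, and that $\|\Delta g\|_{L_2(\Omega)}^2\leqslant A\|g\|_\theta^2$ for all $g$. Then
\[
 B_N+V_N+(A/\lambda)B_N^{1/2}\geqslant c(\eta)>0,
\]
with a constant that does not otherwise depend on $f$ or $\Delta$.
\end{lemma}

\begin{proof}
Let $g$ be the fit, with penalty $\rho$, to the noise-free values at $\x_1,\ldots,\x_{N-1}$. Dropping a point lowers the minimum in \eqref{ridge}, so
\[
 \lambda\E\|g\|_\theta^2\leqslant N^{-1}\E\f'(\I-\Sm)\f\lesssim B_N^{1/2}.
\]
The leave-one-out identity \cite{wahba} reads $f(\x_N)-g(\x_N)=\{(\I-\Sm)\f\}_N/(1-\Sm_{NN})$. By exchangeability, the numerator has second moment $B_N$, and $\Pr(\Sm_{NN}>1/2)\leqslant4V_N/\sigma^2$. Since $\x_N$ is independent of $g$,
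\[
 \E\operatorname{vol}\{|f-g|>\zeta\}\lesssim V_N+B_N/\zeta^2\qquad(\zeta>0).
\]
The operator $\Delta$ is a signed sum of at most $2^{md}$ translations. Wherever $|\Delta f|\geqslant\eta$, either $|\Delta g|\geqslant\eta/2$ or one of these translates of $|f-g|$ is at least $2^{-md-1}\eta$. Taking expected volumes gives $\eta\lesssim\eta^{-2}A\E\|g\|_\theta^2+V_N+\eta^{-2}B_N$.
\end{proof}

For a common scale and a real $k\in[1,d]$, write $a=a_r$ and
\[
 \Lambda=a^{2mk}/b=\min\{\theta^{-d},\theta^{2\nu k}\},\qquad\lambda=\Lambda T^{-2m}.
\]
Then $z=Ta^{-k}$ and $M_N=Na^{k-1}/b$. Since $a\log(1/a)\leqslant1$, Lemmas \ref{lem:norm} and \ref{lem:count} give
\begin{align}
 D(\lambda)/N&\asymp T(1+a\log T)^{d-1}/M_N&&\text{if }T\geqslant1,\label{DT}\\
 \lambda\|g\|_\theta^2&\lesssim T^{-2m}\|g\|_\mix^2&&\text{if }k(g)\leqslant k.\label{BT}
\end{align}

\begin{proof}[Proof of Theorem \ref{th:consistency}]
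(i) The stated penalty corresponds to $T=M_N^{1/(2m+1)}$. Thus $V_N\to0$ by \eqref{DT} and Lemma \ref{lem:variance}. If $g$ is a finite partial sum of the expansion of $f$, then \eqref{ridge} and \eqref{BT} give $B_N\lesssim\|f-g\|_2^2+T^{-2m}\|g\|_\mix^2$. Hence $B_N\to0$.

(ii) We may assume $\|f\|_2\leqslant1$. Suppose that the risk tends to zero. We treat the indices with $\theta_N>1$ and those with $\theta_N\leqslant1$ separately. If $\theta_N\leqslant1$ and $k=1$, then $M_N=N$. In the other cases we find a fixed $\Delta$ with $\Delta f\neq0$ and $A\lesssim\Lambda$.

For $\theta_N>1$, take the identity. For $\theta_N\leqslant1$ and $k>1$, choose $\bj$ with $f_\bj\neq0$ and $|\bk(\bj)|=k$, and put $i_r=\min\{j_r,m\}$. The function $\phi_{j_r}$ is orthogonal to the polynomials of degree less than $i_r$. It is therefore an $L_2$ limit of functions $\psi^{(i_r)}$ with $\psi\in C_c^\infty(0,1)$. It follows that $\partial^\bi f\neq0$ as a distribution, and so $\Delta f\neq0$ for a difference of order $\bi$ with small enough steps. The bound $A\lesssim\Lambda$ follows from \eqref{deriv}.

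Lemma \ref{lem:bias} now forces $A/\lambda\to\infty$, and hence $T\to\infty$. By Lemma \ref{lem:variance} and \eqref{DT}, $V_N\gtrsim\min\{1,T/M_N\}$. Therefore $M_N\to\infty$.

(iii) Pass to a subsequence on which $M_N$ is bounded, so that $k>1$ and $\Lambda\to0$. Suppose that $\E\|\hat f-f\|_2^2\to0$, where $\hat f=\hat f_{\theta_N,\rho_N}$. Comparison with the zero function gives $\lambda\E\|\hat f\|_\theta^2\lesssim1$. With $\Delta$ as in (ii), it follows that $\|\Delta f\|_{L_2(\Omega)}^2\lesssim o(1)+\Lambda/\lambda$. Hence $\lambda\lesssim\Lambda$, and $D(\lambda)\gtrsim D(\Lambda)\gtrsim N$. By continuity of $D$, choose $\lambda_0\in[\lambda,1]$ with $D(\lambda_0)\asymp N$.

Let $\mathcal E$ be the evaluation map from the RKHS to $\mathbb R^N$, and $\mathcal P_\lambda=\mathcal E^*(\R+N\lambda\I)^{-1}\mathcal E$. Mark by a tilde the objects for an independent copy of the design. Put $\mathbf W=\tilde{\mathcal E}\mathcal E^*(\R+\rho\I)^{-1}$ and $\tilde{\mathbf W}=\mathcal E\tilde{\mathcal E}^*(\tilde\R+\rho\I)^{-1}$. The variance part of the $L_2$ risk is comparable to $N^{-1}\E\|\mathbf W\|_F^2$, and
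\[
 \E\|\mathbf W\|_F^2\geqslant\E\tr(\mathbf W\tilde{\mathbf W})=\E\tr(\mathcal P_\lambda\tilde{\mathcal P}_\lambda)
 =\tr\{(\E\mathcal P_\lambda)^2\}\geqslant\tr\{(\E\mathcal P_{\lambda_0})^2\}.
\]
By Lemma \ref{lem:variance}, $\tr\E\mathcal P_{\lambda_0}=\E\tr\Sm_{\theta,N\lambda_0}\gtrsim N$. Also $\mathcal P_{\lambda_0}\preceq\mathcal E^*\mathcal E/(N\lambda_0)$. So the ordered eigenvalues of $\E\mathcal P_{\lambda_0}$ are at most a constant times the ordered values of $\mu_\bj/\lambda_0$. By \eqref{scaling}, those beyond the first $n(x\lambda_0)$ have sum $\lesssim xD(x\lambda_0)\lesssim x^{1/3}N$. For a small fixed $x$, we see that $O(N)$ eigenvalues carry half of the trace. The Cauchy--Schwarz inequality gives $\tr\{(\E\mathcal P_{\lambda_0})^2\}\gtrsim N$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rate}]
Put $U(T)=T^{-2m}+T(1+a\log T)^{d-1}/M_N$. By \eqref{ridge}, \eqref{DT}, \eqref{BT}, Lemma \ref{lem:variance}, and the option $\rho\to\infty$, every scale satisfies
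\begin{equation}\label{upper}
 \Risk_N^*(\theta)\lesssim\min\Big\{1,\inf_{T\geqslant1}U(T)\Big\}.
\end{equation}

(i) Fix $\theta\leqslant1$ and any $T>0$. Let $\omega=\max\{T,1\}$ and $f_0(\x)=\cos(\omega x_1)\prod_{r=2}^k\cos x_r$. Let $\Delta$ have order $m$ in the first $k$ coordinates and order zero in the rest, with steps $h_1=1/(2m\omega)$ and $h_r=1/(2m)$ for $r>1$. Then $\Delta f_0$ is a fixed nonzero multiple of $f_0$ with shifted phases, and $\Omega\supset[0,1/2]^d$. So Lemma \ref{lem:bias} applies with $\eta$ independent of $\omega$. By \eqref{deriv}, $A\lesssim\omega^{-2m}\Lambda\leqslant\lambda$, and hence $\Risk_N(\theta,\rho;f_0)\gtrsim1$. Since $c\,\omega^{-m}f_0\in\mathcal F_k$, the worst-case risk is $\gtrsim\min\{1,T^{-2m}\}$. Together with Lemma \ref{lem:variance} and \eqref{DT}, this proves the reverse of \eqref{upper}.

If $M_N$ is below any fixed constant, both sides in (i) are of order one. Otherwise let $T_0^{2m+1}=M_N/\{1+a\log(e+M_N)\}^{d-1}$. Then $\log T_0\asymp\log M_N$, so both terms of $U(T_0)$ have order $T_0^{-2m}$. One term decreases in $T$ and the other increases. Hence $\inf U\asymp T_0^{-2m}$, which is (i).

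(ii) Consider first $\theta_N\leqslant1$. By (i), each side of the asserted equivalence implies $\log M_N\asymp\log N$. In that case, with $\tau=a\log N$,
\[
 \Risk_N^*(\theta_N)/\delta_{N,k}\asymp\{\tau^{1-k}(1+\tau)^{d-1}\}^q ,
\]
which is bounded exactly under the stated conditions.

Now let $\theta\geqslant1$, and suppose that some penalty has worst-case risk at most $N^{-1/2}$. Lemma \ref{lem:bias} with $f=1$ and $\Delta$ the identity gives $T^{2m}\gtrsim N^{1/4}$. Next apply it to $\cos(\omega x_1)$ with $\omega=\theta T$, using the $m$th difference in $x_1$ with step $1/(2m\omega)$. Again $A\lesssim\lambda$ by \eqref{deriv}. With Lemma \ref{lem:variance}, the worst-case risk is at least a constant times
\[
 (\theta T)^{-2m}+\theta^dT(\log N)^{d-1}/N\gtrsim\theta^{q(d-1)}\delta_{N,d}.
\]
The rate $\delta_{N,k}$ thus requires $k=d$ and $\theta_N\lesssim1$. These conditions suffice by \eqref{upper}.
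\end{proof}

\subsection*{Proofs in Section \ref{sec:ml}}

Let $k\in[1,d]$ be real with $k(f)\leqslant k$. Write $\delta_N=\delta_{N,k}$ as in \eqref{rate}, and $L=(\log N)/(2m+1)$. Then
\begin{equation}\label{delta}
 N\delta_N\asymp\delta_N^{-1/(2m)}L^{k-1},\qquad N\delta_N=N^{1/(2m+1)+o(1)}\leqslant N^{1/3+o(1)}.
\end{equation}
Until the end of the proof of Theorem \ref{th:adapt}, $f$ may vary with $N$, and constants depend on it only through an upper bound for $\|f\|_\mix$ and a lower bound for $\|f\|_2$.

Let $p_0$ and $p_{\Sig}$ be the densities of $\mathcal N(\f,\sigma^2\I)$ and $\mathcal N(\boldsymbol0,\Sig)$. If $e_1,\ldots,e_N$ are the eigenvalues of $\Sig/\sigma^2$, a Gaussian integral gives
\[
 \mathcal B(\Sig):=-\log\int(p_0p_{\Sig})^{1/2}=\frac14\f'(\Sig+\sigma^2\I)^{-1}\f+\frac12\sum_i\log\frac{1+e_i}{2e_i^{1/2}} .
\]
The next lemma contains all the probability that we need. Part (c) is the usual Hellinger bound for likelihood ratios; compare \cite{wong}.

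\begin{lemma}\label{lem:event}
With probability tending to one, the following hold for all $h\in H^m_\mix$ and all parameters in $[e^{-N},e^N]$:
\begin{enumerate}[label=(\alph*),leftmargin=2.4em]
\item $\big|\|h\|_N^2-\|h\|_2^2\big|\leqslant N^{-1/20}\big(\|h\|_2^2+N^{-4m/5}\|h\|_\mix^2\big)$;
\item $\|\R\|_{\mathrm{op}}\lesssim N/b+N^{0.55}$;
\item $\mathcal B(\Sig)\leqslant\frac12\log\{p_0(\y)/p_{\Sig}(\y)\}+C\log N$;
\item $|\eps'(\I-\Sm)\f|+|\eps'\Sm\eps-\sigma^2\tr\Sm|\lesssim\big[\{\f'(\I-\Sm)\f+\tr\Sm\}\log N\big]^{1/2}+\log N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For both designs, $N^{-1}\sum_ih(\x_i)$ has mean $\int h$ and variance at most $\|h\|_2^2/(N-1)$. For Latin hypercube samples this is due to Owen \cite{owen}.

(a) Let $w_\bj=(1+N^{-4m/5}\langle\bj\rangle^{2m})^{-1}$. Lemma \ref{lem:count} at $\theta=1$ gives $\sum w_\bj\lesssim N^{2/5}L^{d-1}$. Consider the matrix of the form $\|h\|_N^2-\|h\|_2^2$ in the basis $w_\bj^{1/2}\phi_\bj$. Its expected squared Frobenius norm is at most $(N-1)^{-1}\int(\sum w_\bj\phi_\bj^2)^2$, which is $O(N^{-1/5}L^{2d-2})$ by \eqref{sup}. Markov's inequality gives (a).

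(b) There are $O(L^d)$ shapes of dyadic boxes with sides at least $1/(2N)$, and the boxes of one shape partition the cube. Hence the sum over all these boxes of the squared difference between empirical mass and volume has expectation $O(L^d/N)$. Any axis-parallel box lies between two disjoint unions of $O(L^d)$ such boxes whose volumes differ by $O(1/N)$. So the discrepancy over all axis-parallel boxes is at most $N^{-0.45}$ with probability tending to one. Since $\Psi$ is even and decreases from $1$ to $0$ on $[0,\infty)$, the function $K_\bth(\x,\cdot)$ is a probability mixture of indicators of boxes. Its integral over the cube is $O(1/b)$. This bounds the row sums of $\R$ and gives (b).

(c), (d) Condition on the design. Take a grid of spacing $N^{-3}$ in the logarithms of the parameters; it has $N^{O(1)}$ points. The logarithm of the spectral density is $2m$-Lipschitz in each $\log\theta_r$. Thus each $\Sig$ has a grid neighbor $\Sig_0$ with $e^{-\zeta}\Sig_0\preceq\Sig\preceq e^\zeta\Sig_0$, where $\zeta=CN^{-3}$. It follows that $p_{\Sig}\leqslant e^{N\zeta}p_{e^\zeta\Sig_0}$ and $|\mathcal B(\Sig)-\mathcal B(e^\zeta\Sig_0)|\leqslant1$, and that the two matrices $\Sm$ differ by $O(N^{-3})$ in operator norm. For (c), apply Markov's inequality to $(p_{e^\zeta\Sig_0}/p_0)^{1/2}$, whose mean is $e^{-\mathcal B(e^\zeta\Sig_0)}$, and take a union bound. For (d), use the Gaussian tail bound and the inequality \cite{laurent}
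\[
 \Pr\big\{|\eps'\Sm\eps/\sigma^2-\tr\Sm|>2(x\tr\Sm^2)^{1/2}+2x\big\}\leqslant2e^{-x},\qquad\boldsymbol0\preceq\Sm\preceq\I,
\]
on the grid with $x=C\log N$. Then extend to all parameters on the event $\|\eps\|^2\leqslant2\sigma^2N$.
\end{proof}

From now on we consider an arbitrary sequence of data sets that satisfy (a)--(d), and all arguments are deterministic. Let $\hat n(x)$ be the number of eigenvalues of $\R/N$ that are at least $x$. By Lemma \ref{lem:variance},
\begin{equation}\label{nhat}
 \hat n(x)\leqslant2\tr\Sm_{\bth,Nx}\lesssim D(x).
\end{equation}

\begin{lemma}\label{lem:local}
At a maximizer of the likelihood, $s^2\to\sigma^2$, $b\lambda\to0$, and
\[
 D(\lambda)+\f'(\I-\Sm)\f\lesssim N\delta_N .
\]
\end{lemma}

\begin{proof}
First consider the competitor $s^2=\sigma^2$, $\theta=\vartheta_N$, $T=\delta_N^{-1/(2m)}$. By \eqref{DT}, \eqref{BT} and \eqref{delta}, it has $D(\lambda)+\rho\|f\|_\theta^2\lesssim N\delta_N$. The ridge identity for $\y$ gives $\y'(\I-\Sm)\y\leqslant\|\eps\|^2+\rho\|f\|_\theta^2$. Using \eqref{scaling} for $x\leqslant1$ and $\tr\Sm_{\theta,Nx}\leqslant1/x$ for $x\geqslant1$, we get
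\[
 \log\det(\I+\R/\rho)=\int_\lambda^\infty\tr\Sm_{\theta,Nx}\frac{dx}x\lesssim D(\lambda)+\log N .
\]
So $\log(p_0/p_{\Sig})\leqslant CN\delta_N$ for the competitor, and hence for the maximizer. By (c), the maximizer has $\mathcal B(\Sig)\lesssim N\delta_N$.

The rest of the proof concerns the maximizer. Put $\lambda_1=\sigma^2\lambda/s^2$, so that $\Sig/\sigma^2=(s^2/\sigma^2)\I+\R/(N\lambda_1)$. The bound on $\mathcal B$ gives
\begin{equation}\label{bulk}
 \sum_i\min\{1,(e_i-1)^2\}\lesssim N\delta_N .
\end{equation}
In particular $s^2\leqslant2\sigma^2$ and $\hat n(2\lambda_1)\lesssim N\delta_N$.

Suppose that $b\lambda_1\gtrsim1$ along a subsequence. Then (b) gives $\|\R\|_{\mathrm{op}}\lesssim N\lambda_1+N^{0.55}$. If $N\lambda_1\geqslant1/4$, then $\|\Sig\|_{\mathrm{op}}\lesssim N^{0.55}$. Since $\|\f\|^2\gtrsim N$ by (a), this gives $\mathcal B(\Sig)\gtrsim N^{0.45}$. If $N\lambda_1<1/4$, then $\|\R\|_{\mathrm{op}}\lesssim N^{0.55}$. Since $\tr\R=N$, at least $N/(2\|\R\|_{\mathrm{op}})$ eigenvalues of $\R$ exceed $1/2$, and so $\hat n(2\lambda_1)\gtrsim N^{0.45}$. Both conclusions contradict \eqref{delta}. Hence $b\lambda_1\to0$.

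If $\mathcal J$ is a lower set with $|\mathcal J|\leqslant N^{2/5}$, then $\langle\bj\rangle\leqslant N^{2/5}$ on $\mathcal J$, and (a) shows that its Gram matrix satisfies $\mathbf G\succeq\I/2$. By \eqref{Rlower}, $\hat n(c_1x/2)\geqslant\min\{n(x),\lfloor N^{2/5}\rfloor\}$ for all $x$. Taking $x=4\lambda_1/c_1$ gives $n(x)\lesssim N\delta_N$, and then \eqref{count} gives $D(\lambda_1)\lesssim N\delta_N$.

By \eqref{nhat}, $\hat n(x\lambda_1)=o(N)$ for every fixed $x>0$. So all but $o(N)$ of the $e_i$ are within $x$ of $s^2/\sigma^2$, and \eqref{bulk} forces $s^2\to\sigma^2$. Thus $\lambda\sim\lambda_1$. Finally $\Sig\succeq s^2\I$, so $\f'(\I-\Sm)\f=s^2\f'\Sig^{-1}\f\lesssim\mathcal B(\Sig)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
At the maximizer, both $N\|\hat f-f\|_N^2$ and $N\lambda\|\hat f\|_\bth^2=\y'\Sm(\I-\Sm)\y$ are at most $2\f'(\I-\Sm)\f+2\eps'\Sm\eps$. This is $O(N\delta_N)$ by Lemmas \ref{lem:variance} and \ref{lem:local} and by (d). Since $D(\lambda)\leqslant N^{2/5}$ and $N^{-4m/5}\leqslant\delta_N$, inequality \eqref{embed} gives
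\[
 N^{-4m/5}\|\hat f-f\|_\mix^2\lesssim\delta_N(1+\|\hat f-f\|_2^2).
\]
Now (a) gives $\|\hat f-f\|_2^2\lesssim\delta_N$. The bounds are uniform because $f$ was allowed to vary with $N$.
\end{proof}

Next we find the leading constant of the determinant. We reparametrize the scales by
\[
 \alpha_r=\pi^{-1}(\gamma\theta_r^{2\nu})^{1/(2m)},\qquad t_r=\alpha_rL,\qquad
 G(\bt)=\sum_{u\neq\emptyset}\frac{\bt^u}{(|u|-1)!},
\]
and write $\bth(\bt)$ for the inverse map, which depends on $N$. Note that $G(t,\ldots,t)=P_d(t)$. For a fixed kernel only the term $u=\{1,\ldots,d\}$ matters, and the eigenvalue count below is then classical \cite{karol}.

\begin{lemma}\label{lem:det}
Let $\bth$ and $\lambda$ depend on $N$, and put $Z=\lambda^{-1/(2m)}$. Suppose that $\bth$ is bounded, $\max_rt_r\gtrsim1$, and $\log Z\sim L$. Then $D(\lambda)\asymp ZG(\bt)/L$ and
\[
 \log\det(\I+\R/\rho)-\tr\Sm\sim c_m\frac{ZG(\bt)}L,\qquad c_m=\int_0^\infty\frac{x^{1-1/(2m)}}{(1+x)^2}\,dx .
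\]
\end{lemma}

\begin{proof}
The first claim is \eqref{count}, since $\alpha_r\asymp a_r$ and $\ell\sim L$.

Let $\bar\mu_0\geqslant\bar\mu_1\geqslant\cdots$ be the eigenvalues of the one-dimensional kernel on $L_2[0,1]$. Lemma \ref{lem:norm} gives $\bar\mu_j\asymp\mu_j$. As $\theta\to0$, the kernel tends uniformly to $1$, so $\bar\mu_0\to1$ and $\bar\mu_j\to0$ for $j\geqslant1$. The subspace $\boldsymbol\beta=\boldsymbol0$ has codimension $m$. On it, \eqref{markov} and the inequality for intermediate derivatives give, for every $\zeta>0$ and bounded $\theta$,
\[
 \big|\gamma\theta^{2\nu}\|g\|_\theta^2-\|g^{(m)}\|_2^2\big|\leqslant\zeta\|g^{(m)}\|_2^2+C_\zeta\|g\|_2^2 .
\]
By the min--max principle, $\bar\mu_j\sim(\alpha/j)^{2m}$ as $j\to\infty$, uniformly for bounded $\theta$.

Let $\bar n(\lambda)$ count the eigenvalues of $K_\bth$ that are at least $\lambda$. They are products of one-dimensional eigenvalues. We claim that $\bar n(\lambda)\sim ZG(\bt)/L$. It suffices to prove this on subsequences along which every ratio $\bt^u/G(\bt)$ converges. Group the indices by $u=\{r:j_r\geqslant m\}$. The group $u=\emptyset$ contributes $O(1)$, and any other group contributes $O(Z\bt^u/L)$. So only groups with $\bt^u\asymp G(\bt)$ matter.

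For such a group, $\bt^u\gtrsim1$ gives $\log(Z\boldsymbol\alpha^u)\sim L$. If $r\notin u$, then $\bt^ut_r\lesssim G(\bt)$ gives $t_r\lesssim1$, and hence $\theta_r\to0$. The indices with $j_r\neq0$ for some $r\notin u$ therefore contribute $o(Z\bt^u/L)$. By \eqref{divisor}, so do the indices with some $j_r$, $r\in u$, below a fixed bound. Letting this bound grow and using \eqref{divisor} again, we find that the group contributes $\{1+o(1)\}Z\boldsymbol\alpha^uL^{|u|-1}/(|u|-1)!$. This proves the claim. It also holds at $x\lambda$ for each fixed $x>0$.

Since $D(\lambda)\leqslant N^{2/5}$, (a) and \eqref{embed} give $|\|h\|_N^2-\|h\|_2^2|\leqslant o(1)(\|h\|_2^2+\lambda\|h\|_\bth^2)$ uniformly in $h$. By the min--max principle in the RKHS, each eigenvalue $\bar\mu$ of $K_\bth$ is within $o(1)(\bar\mu+\lambda)$ of the corresponding eigenvalue of $\R/N$. Hence, for every fixed $x>0$,
\[
 \hat n(x\lambda)\sim x^{-1/(2m)}ZG(\bt)/L .
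\]
The derivative of $\log(1+x)-x/(1+x)$ is $x/(1+x)^2$, so
\[
 \log\det(\I+\R/\rho)-\tr\Sm=\int_0^\infty\hat n(x\lambda)\frac{x}{(1+x)^2}\,dx .
\]
By \eqref{nhat} and \eqref{scaling}, $\hat n(x\lambda)/D(\lambda)\lesssim x^{-2/3}$ for $x\leqslant1$. For $x\geqslant1$ the same ratio is $\lesssim x^{-1/(4m)}$, because $D(\lambda)\geqslant\lambda^{-1/(4m)}$ and $\hat n(x\lambda)=0$ when $x>1/\lambda$. Dominated convergence completes the proof.
\end{proof}

Now fix $f$ and take $k=k(f)\geqslant1$. Call $\bk(\bj)$ \emph{leading} if $f_\bj\neq0$ and $|\bk(\bj)|=k$. Let $g$ be the minimizer in \eqref{ridge} at the fitted parameters. The proof of Theorem \ref{th:adapt}, with $\f$ in place of $\y$, gives
\begin{equation}\label{gbound}
 \|g-f\|_2^2+\hat\lambda\|g\|_{\hat\bth}^2\lesssim\delta_N .
\end{equation}
The next lemma reduces the likelihood to a deterministic objective.

\begin{lemma}\label{lem:var}
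\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item The fitted scales are bounded. If $\bk$ is leading, then $\hat t_r\lesssim1$ when $\kappa_r<1$, and $\hat t_r\gtrsim1$ when $\kappa_r>0$ and $k>1$.
\item Fix $\bt\in(0,\infty)^d$, with equal entries if the scale is common. Along any subsequence on which $\max_r\hat t_r\gtrsim1$,
\[
 \|g\|_{\hat\bth}^2\,G(\hat\bt)^{2m}\leqslant\{1+o(1)\}\|f\|_{\bth(\bt)}^2\,G(\bt)^{2m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) All quantities refer to the maximizer. Let $\bk=\bk(\bj)$ be leading, with $f_\bj\neq0$. By \eqref{gbound}, $g_\bj\to f_\bj$, and Lemma \ref{lem:norm} gives $\lambda/\mu_\bj\lesssim\delta_N$. Thus $z\ba^\bk\gtrsim\delta_N^{-1/(2m)}$. Since $k\geqslant1$, we have $\ba^\bk\leqslant a_*$, and so $\ell\gtrsim L$. For every $u\neq\emptyset$, Lemma \ref{lem:local}, \eqref{count} and \eqref{delta} give
\[
 N\delta_N\gtrsim bz\ba^uL^{|u|-1}\gtrsim b\,N\delta_N\,(L\ba)^{u-\bk}.
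\]
Taking logarithms, we see that the bound $b(L\ba)^{u-\bk}\lesssim1$ extends to the convex hull of the nonzero indicator vectors, which is $\{u\in[0,1]^d:\sum_ru_r\geqslant1\}$. The choice $u=\bk$ gives $b\lesssim1$, and hence $\hat t_r\asymp La_r$. Slightly increasing or decreasing the $r$th entry of $\bk$ gives the other two claims.

(ii) The pair $(\hat\bth,\hat\lambda)$ minimizes
\[
 F(\bth,\lambda)=\hat s^{-2}\{\y'(\I-\Sm)\y-\|\eps\|^2\}+\log\det(\I+\R/\rho).
\]
Suppose that $(\bth,\lambda)$ satisfies the conditions of Lemma \ref{lem:det} and that $D(\lambda)+\f'(\I-\Sm)\f\lesssim N\delta_N$. Then (d) and $\hat s^2\to\sigma^2$ give
\begin{equation}\label{F}
 F(\bth,\lambda)=\sigma^{-2}\f'(\I-\Sm)\f+c_m\lambda^{-1/(2m)}G(\bt)/L+o(N\delta_N).
\end{equation}
For $Q,G>0$, the minimum over $\lambda$ of $\sigma^{-2}N\lambda Q+c_m\lambda^{-1/(2m)}G/L$ equals $C_N(QG^{2m})^{1/(2m+1)}$, where $C_N$ does not depend on $Q$ or $G$.

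At the maximizer, $\delta_N^{-1/(2m)}\lesssim z\lesssim N\delta_N/a_*$ and $a_*\gtrsim1/L$. So $\log Z\sim L$, and \eqref{F} applies. By \eqref{ridge}, $\f'(\I-\Sm)\f\geqslant N\hat\lambda\|g\|_{\hat\bth}^2$. Therefore
\[
 F(\hat\bth,\hat\lambda)\geqslant C_N\{\|g\|_{\hat\bth}^2G(\hat\bt)^{2m}\}^{1/(2m+1)}-o(N\delta_N).
\]
At the competitor $\bth(\bt)$, Lemma \ref{lem:norm} gives $Q:=\|f\|_{\bth(\bt)}^2\asymp L^{2mk}$, and \eqref{ridge} gives $\f'(\I-\Sm)\f\leqslant N\lambda Q$. The minimizing $\lambda$ has order $L^{-2mk}\delta_N$, and the minimum has order $N\delta_N$. So \eqref{F} applies again, and
\[
 F(\bth(\bt),\lambda)\leqslant\{1+o(1)\}C_N\{QG(\bt)^{2m}\}^{1/(2m+1)}.
\]
Comparing the last two displays proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Give $\mathcal X=\mathbb R^m\oplus L_2[0,1]$ the squared norm $\boldsymbol\beta'\mathbf C^{-1}\boldsymbol\beta+\gamma^{-1}\|\psi\|_2^2$ at $(\boldsymbol\beta,\psi)$. For $h\in H^m[0,1]$ and $i<m$, let $\Pi_ih\in\mathcal X$ have $h^{(i)}(0)$ in position $i$ and zeros elsewhere. Let $\Pi_mh=(\boldsymbol0,h^{(m)})$. Write $\Pi_\bi$ for the tensor products. By \eqref{flat}, uniformly in $h\in H^m_\mix$ as $\theta\to0$,
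\begin{equation}\label{tensorflat}
 \theta^{\nu k}\|h\|_\theta\sim\Big\|\sum_{\bi\in\{0,\ldots,m\}^d}\theta^{\nu(k-|\bk(\bi)|)}\Pi_\bi h\Big\|_{\mathcal X^{\otimes d}} .
\end{equation}
Since $\Pi_\bi\phi_\bj=0$ unless $\bj\geqslant\bi$, we have $\Pi_\bi f=0$ when $|\bk(\bi)|>k$. Hence $\theta^{\nu k}\|f\|_\theta\to\|\xi\|$, where $\xi=\sum_{|\bk(\bi)|=k}\Pi_\bi f$. Lemma \ref{lem:norm} shows that $\xi\neq0$.

Suppose that $\hat t\to t_0\in(0,\infty)$ along a subsequence. We claim that
\begin{equation}\label{lsc}
 \liminf\hat\theta^{\nu k}\|g\|_{\hat\theta}\geqslant\|\xi\| .
\end{equation}
Put $h=g-f$. By \eqref{gbound}, $\|h\|_2=O(N^{-1/4})$. By \eqref{ridge}, $\|g\|_{\hat\theta}\leqslant\|f\|_{\hat\theta}$, and so $\|h\|_\mix=O(L^{mk})$. Let $\chi\in\mathcal X^{\otimes d}$ be a finite sum of elementary tensors whose $L_2$ parts lie in $C_c^\infty(0,1)$. Such vectors are dense. The functionals $h\mapsto h^{(i)}(0)$ for $i<m$, and $h\mapsto\int h^{(m)}\psi$ for $\psi\in C_c^\infty(0,1)$, are continuous on $H^{m-1/4}[0,1]$. By tensorization and interpolation,
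\[
 |\langle\Pi_\bi h,\chi\rangle|\leqslant C_\chi\|h\|_2^{1/(4m)}\|h\|_\mix^{1-1/(4m)}=O(N^{-c})
\]
for some $c>0$. The coefficients in \eqref{tensorflat} are at most powers of $L$. So the inner product of $\chi$ with the sum in \eqref{tensorflat}, formed for $g$, tends to $\langle\xi,\chi\rangle$. This proves \eqref{lsc}.

Since $\gamma\theta^{2\nu}=(\pi t/L)^{2m}$, Lemma \ref{lem:var}(ii) and \eqref{lsc} show that $t_0$ minimizes $t^{-k}P_d(t)$ over $(0,\infty)$. This function has the unique minimizer $t_{k,d}$ when $1<k<d$, and no minimizer when $k=1$ or $k=d$. By Lemma \ref{lem:var}(i), $\hat t\lesssim1$ when $k<d$, and $\hat t\gtrsim1$ when $k>1$. Hence $\hat t$ tends to $0$, $t_{k,d}$ or $\infty$ in the three cases. This is the asserted limit.

It remains to show that $\hat\theta\to0$ when $k=d$. Write $\partial^{\boldsymbol m}=\partial_1^m\cdots\partial_d^m$, so that $\|\xi\|^2=\gamma^{-d}\|\partial^{\boldsymbol m}f\|_2^2$. By Lemma \ref{lem:var}(ii) and the tensor product of \eqref{lowernorm}, for every fixed $t$,
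\[
 \big(\|\partial^{\boldsymbol m}g\|_2^2+\hat\theta^{2md}\|g\|_2^2\big)\{\hat t^{-d}P_d(\hat t)\}^{2m}
 \leqslant\{1+o(1)\}\|\partial^{\boldsymbol m}f\|_2^2\{t^{-d}P_d(t)\}^{2m}.
\]
The function $t^{-d}P_d(t)$ decreases to $1/(d-1)!$. Letting $t\to\infty$ shows that the first factor on the left has limit superior at most $\|\partial^{\boldsymbol m}f\|_2^2$. But $g\to f$ in $L_2$, so $\liminf\|\partial^{\boldsymbol m}g\|_2\geqslant\|\partial^{\boldsymbol m}f\|_2$ and $\|g\|_2\to\|f\|_2>0$. Therefore $\hat\theta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ard}]
Let $\mathcal U$ be the family of leading interactions. Let $I_0$, $I_1$ and $I_\infty$ be the sets of inputs that belong to none, to some but not all, and to all of them. For $u\in\mathcal U$ put
\[
 J_u(h)=\sum_{\bj:\ \{r:j_r>0\}=u}h_\bj^2\prod_{r\in u}j_r^2,\qquad
 W(\bt)=G(\bt)^2\sum_{u\in\mathcal U}J_u(f)\,\bt^{-2u}.
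\]
For $m=1$ we have $\mathbf C=1$ and $|h(0)-h_0|\leqslant\|h'\|_2$. So \eqref{flat} becomes $\|h\|_\theta^2\sim h_0^2+\alpha^{-2}\sum_jj^2h_j^2$ as $\theta\to0$, and \eqref{lowernorm} gives $\|h\|_\theta^2\geqslant\alpha^{-2}\sum_jj^2h_j^2$ for all $\theta$. By Lemma \ref{lem:var}(i), $\hat\theta_r\to0$ for $r\notin I_\infty$. Use the first relation in these coordinates and the second in the others. Fatou's lemma gives $\liminf J_u(g)\geqslant J_u(f)$, and therefore
\[
 \|g\|_{\hat\bth}^2\geqslant\{1-o(1)\}L^{2k}\sum_{u\in\mathcal U}J_u(f)\,\hat\bt^{-2u},\qquad
 \|f\|_{\bth(\bt)}^2\sim L^{2k}\sum_{u\in\mathcal U}J_u(f)\,\bt^{-2u}
\]
for each fixed $\bt$. Since $k>1$, Lemma \ref{lem:var}(ii) applies to the whole sequence and gives $W(\hat\bt)\to\inf W$.

Write $W=Q\,(G_0+G_1)^2$, where
\[
 Q=\sum_{u\in\mathcal U}J_u(f)\,\bt^{-2(u\setminus I_\infty)},\qquad
 G_0=\sum_{\substack{u\neq\emptyset\\I_\infty\subset u\subset I_\infty\cup I_1}}\frac{\bt^{u\setminus I_\infty}}{(|u|-1)!},
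\]
and $G_1$ is the sum of the remaining terms of $G(\bt)/\bt^{I_\infty}$. The functions $Q$ and $G_0$ depend only on $\bt_{I_1}=(t_r)_{r\in I_1}$. Each term of $G_1$ contains a factor $t_r$ with $r\in I_0$ or a factor $1/t_r$ with $r\in I_\infty$. So $G_1$ can be made arbitrarily small at fixed $\bt_{I_1}$, and $\inf W=\inf QG_0^2$. By Lemma \ref{lem:var}(i), $\hat\bt_{I_1}$ stays in a compact subset of $(0,\infty)^{I_1}$. Hence $G_1(\hat\bt)\to0$, and every limit point of $\hat\bt_{I_1}$ minimizes $QG_0^2$.

Fix $u_0\in\mathcal U$. For $r\in I_0$, the term of $G_1(\hat\bt)$ indexed by $u_0\cup\{r\}$ has order $\hat t_r$, so $\hat t_r\to0$. For $r\in I_\infty$, the set $u_0\setminus\{r\}$ is nonempty and its term has order $1/\hat t_r$, so $\hat t_r\to\infty$.

Finally, suppose that $I_1\neq\emptyset$. Then $|I_1|\geqslant2$, because all leading interactions have the same size. The exponents in $G_0$ include all nonempty subsets of $I_1$, and these affinely span $\mathbb R^{I_1}$. Thus $\log G_0$ is strictly convex in $(\log t_r)_{r\in I_1}$, while $\log Q$ is convex. So $QG_0^2$ has a unique minimizer $(t_r^*)_{r\in I_1}$, and $\hat t_r\to t_r^*$. Since $\theta_r(\log N)^2=9\pi^2t_r^2/2$, the theorem holds with $c_r=9\pi^2(t_r^*)^2/2$.
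\end{proof}

\end{document}
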